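# Federated Interior Point Methods below $d^{3/2}$ Bits per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) with $n$ variables and $d$ features can be solved by an interior point method (IPM) in $\tilde O(\sqrt n)$ short steps. When the data is split among $m$ clients, existing approaches communicate about $d^{3/2}$ bits per step. We ask whether this rate is necessary. We give a protocol that computes every short-step iterate to high accuracy with an amortized $\tilde O(m^{1/5}d^{7/5}+md+d^2/\sqrt n)$ bits per iteration. For a constant number of clients and $n\ge d^{6/5}$, this is $\tilde O(d^{7/5})$. We also prove that $\Omega(d^{3/2})$ bits per iteration are needed to maintain a constant-factor approximation of the normal matrix. For $n\le d^2$, every protocol needs this many once there are $\sqrt d$ clients.

## 1 Introduction

ERM includes linear programming, LASSO, support vector machines and quantile regression. An IPM solves such a problem by following a curve called the central path [Kar84, LSZ19]. Each iteration solves a linear system in a $d\times d$ normal matrix $AWA^\top$, where $A$ is the data and $W$ depends on the current point.

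In federated learning (FL), the columns of $A$ belong to different clients. Bian, Song and Yin [BSY23] propose to compress the feature dimension with sketches placed inside the inverse of the normal matrix, and they state a cost of $\tilde O(d^{3/2})$ per iteration. Their proof does not establish this bound: the matrix $R_1^\top R_1AWA^\top R_2^\top R_2$ that it inverts is singular whenever a sketch has fewer than $d$ rows.

Other techniques do reach this rate [Vla23, GLP+24], for a simple reason. The normal matrix has $d^2$ entries, and it takes about $\sqrt d$ steps to change in every direction. In this work we ask whether $d^{3/2}$ is the true price of a step.

**Challenges.** A cheaper protocol must keep its Hessian information for much longer than $\sqrt d$ steps. This raises three questions.

- *How far can the normal matrix drift in that time?*
- *Can sketches of the feature dimension compensate for an outdated matrix?*
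- *When is $d^{3/2}$ unavoidable?*

**Theorem 1.1 (Informal main result, see Theorem D.1).** Suppose that:

- The problem is $\min\{c^\top x: Ax=b,\ x\in\prod_jK_j\}$, with $A\in\mathbb R^{d\times n}$ and its blocks split among $m$ clients.
- Each $K_j$ has constant dimension and a barrier with constant parameter.

Then Algorithm 1 computes all short-step iterates with an amortized $\tilde O(m^{1/5}d^{7/5}+md+d^2/\sqrt n)$ bits per iteration, summed over all clients.

**Contributions.**

- We improve polynomially on $d^{3/2}$ whenever $m\le d^{1/2-\Omega(1)}$ and $n\ge d^{1+\Omega(1)}$. To our knowledge, this is the first such improvement.
- We show that maintaining a $K$-approximation of the normal matrix costs $\Omega(d^{3/2}K^{-1/8})$ bits per iteration (Theorem 6.1). So no better rule for updating an accurate normal matrix can give our result.
- We prove an $\Omega(md)$ bound for all protocols (Theorem 6.2). It shows that Theorem 1.1 is optimal up to logarithms when $\sqrt d\le m\le\sqrt n\le d$.

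**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm, and Section 5 states the lemmas behind it. Section 6 contains the lower bounds, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

**Distributed optimization.** Ghadiri et al. [GLP+24] solve linear programs with $\tilde O(md^{3/2}+d^2)$ words of point-to-point communication. They take $\tilde O(\sqrt d)$ steps on a weighted path, so a step costs $\tilde O(md+d^{3/2})$. Their total is smaller than ours if only the optimum of a tall linear program is wanted. As in [BSY23], we study the cost per iteration on the path of the given barriers, and we allow general ERM.

**Stability of the central path.** Lazy updates of the normal matrix go back to [Kar84], and [LS15] combines them with sampling. Vladu [Vla23] follows the path with $\tilde O(\sqrt d)$ gradients per short step, which is again $\tilde O(d^{3/2})$ numbers. Gao, Liu and Peng [GLP21] use, for maximum flow, the fact that slacks change only polynomially over many steps. Lemma 5.1 is a version of this fact for general blocks.

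**Sketching and sampling.** Yue et al. [YZF+23] state that a compressed momentum method minimizes a quadratic with $\tilde O(\sum_i\sqrt{\lambda_i/\lambda_{\min}})$ real numbers per client. Lemma 4.1 has the same form, and we do not claim this rate as new. We give an independent proof that counts bits. It combines multi-level sketching [DMY24] with the scaled Newton–Schulz iteration [PS91], in the manner of [AV89]. Our sampler uses the regularization chain of [LMP13, KLM+14] and the determinant potential of [CMP16, LPT+25]. Rounding to a randomly shifted grid is an idea from [SZ99].

## 3 Background

### 3.1 Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms. We set $\|v\|_M=(v^\top Mv)^{1/2}$, and $\|v\|_x$ is the norm given by the Hessian at $x$. The notation $\tilde O$ hides powers of $\log(nT\kappa/(\eta\delta))$, where $\delta$ is the failure probability and the other parameters are defined below. A *word* has $\tilde O(1)$ bits.

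### 3.2 Empirical Risk Minimization

Following [LSZ19, BSY23], we write ERM as
$$\min\Big\{c^\top x:\ \sum_{j=1}^NA_jx_j=b,\ \ x_j\in K_j\subseteq\mathbb R^{n_j}\Big\}.\tag{1}$$
The matrix $A=[A_1,\dots,A_N]\in\mathbb R^{d\times n}$ has rank $d$. Each $K_j$ is closed and convex, with a nondegenerate $\nu_j$-self-concordant barrier $\phi_j$. We assume $n_j\le\nu_j\le k$ for a constant $k$, increasing $\nu_j$ if necessary. Let $\phi=\sum_j\phi_j$ and $\nu=\sum_j\nu_j$, so that $d\le n\le\nu\le kn$.

Each block $(A_j,c_j,\phi_j)$ belongs to one of $m\le N$ clients. We use the blackboard model, in which a posted message is seen by everyone and is counted once. The vector $b$, the parameters and a random string are shared. Local computation is free. A quantity is *public* if the server can compute it from this shared information and the messages.

### 3.3 Central Path Method

Let $\alpha=10^{-3}$ and $\theta_t=\theta_0e^{\alpha t/\sqrt\nu}$ for real $t\in[0,T]$. The central path, which we assume exists, is defined by
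$$Ax(t)=b,\qquad \nabla\phi(x(t))=u(t):=A^\top y(t)-\theta_tc.$$
The point $x(t)$ is within $\nu/\theta_t$ of optimal in objective value. Put
$$W(t)=\nabla^2\phi(x(t))^{-1},\qquad H(t)=AW(t)A^\top.$$
Let $\kappa\ge2$ bound the norms of $A$, $x(t)$, $y(t)$, $W(t)$, $W(t)^{-1}$ and $H(t)^{-1}$ on $[0,T]$.

**Definition 3.1 (Path following).** Let $0<\eta\le\alpha$. A vector $\hat y_t$ is *accurate* if $\|\hat y_t-y(t)\|_{H(t)}\le\eta$. A protocol *follows the path* if, given a shared accurate $\hat y_0$, it makes accurate vectors $\hat y_1,\dots,\hat y_T$ public.

**Fact 3.2 ([Nes04, Sections 4.1–4.2], [NN94, Section 2.4]).** Let $f$ be self-concordant and nondegenerate, and let $\varrho=\|z-x\|_x$.

1. If $\varrho<1$, then $z\in\operatorname{dom}f$ and $(1-\varrho)^2\nabla^2f(x)\preceq\nabla^2f(z)\preceq(1-\varrho)^{-2}\nabla^2f(x)$. Hence the Hessian changes by a factor of at most $e^{2\ell}$ along a curve of local length $\ell$.
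2. For $z\in\operatorname{dom}f$, we have $\langle\nabla f(z)-\nabla f(x),z-x\rangle\ge\varrho^2/(1+\varrho)$.
3. If $f$ is a $\nu$-barrier for $K$, $z\in K$ and $\langle\nabla f(x),z-x\rangle\ge0$, then $\varrho\le\nu+2\sqrt\nu$.
4. The conjugate $f^*$ is self-concordant, and $\nabla f^*$ is the inverse map of $\nabla f$.

### 3.4 Newton Step

From $\hat y_t$, the owner of block $j$ computes
$$\hat u_j=A_j^\top\hat y_t-\theta_tc_j,\qquad \hat x_j=\nabla\phi_j^*(\hat u_j),\qquad \hat W_j(t)=\nabla^2\phi_j^*(\hat u_j).$$
Let $\hat H_t=A\hat W(t)A^\top$. If $\hat y_t$ is accurate, then $\|\hat u-u(t)\|_{W(t)}\le\eta$. So $\hat W_j(t)$ and $W_j(t)$ agree within a factor $1.01$.

The next point $y(t+1)$ minimizes
$$F(z)=\phi^*(A^\top z-\theta_{t+1}c)-b^\top z.$$
We find it with the iteration
$$z\leftarrow z-\hat H_t^{-1}\nabla F(z),\qquad\text{starting from } z=e^{\alpha/\sqrt\nu}\hat y_t.\tag{2}$$
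A gradient costs $O(md)$ words. The difficulty is to apply $\hat H_t^{-1}$.

## 4 IPM under FL

### 4.1 Sketching Techniques

A sketch of the feature dimension preserves a *regularized* Gram matrix, and stronger regularization allows a smaller sketch. A chain of such matrices gives a solver whose cost is a nuclear norm.

**Lemma 4.1 (Sketched solver).** Suppose that:

- The rows of $X\in\mathbb R^{n\times d}$ are split among $m\le n$ clients.
- $X^\top X\succeq I$, and $\|X\|_*\le B$ for a public $B\ge2$.
- $g\in\mathbb R^d$ is public.

Then $mB\cdot\operatorname{polylog}(nB/(\epsilon\delta))$ bits suffice to make public a vector $v$ that satisfies $\|v-(X^\top X)^{-1}g\|\le\epsilon\|g\|$ with probability $1-\delta$.

We will take $X=\hat W(t)^{1/2}A^\top G_t^{-1/2}$ for a public *reference* $G_t\preceq\hat H_t$. The reference may be far from $\hat H_t$, as long as $\|X\|_*$ is small.

### 4.2 Our Algorithm

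**Setup.** For a large constant $C$, let
$$\Lambda=\Big\lceil\min\big\{(\sqrt d/m)^{2/5},\ \nu/d\big\}\Big\rceil,\qquad \omega=\big\lceil\sqrt{d/\Lambda}\,\big\rceil,\qquad r=\Lambda\omega,\qquad \Gamma=C\log(nT\kappa/\delta).$$
Divide the iterations into *windows* of length $r$, and each window into $\Lambda$ *cells* of length $\omega$. Then
$$\sqrt{d\Lambda}\le r\le2\sqrt{d\Lambda}\le3\sqrt\nu,\qquad r\omega\le4d.\tag{3}$$
Within a window, $V_j^{-1}$ is a lower envelope of the weights of block $j$. The set $\mathcal F$ contains the *fast* blocks, whose weights have dropped within a single cell.

**Algorithm 1.** For $t=0,\dots,T-1$, perform the following steps.

*Local update.*

1. If $t$ starts a window, set $V_j=\hat W_j(t)^{-1}$ and $\mathcal F=\emptyset$. Otherwise, add $\hat W_j(t)^{-1}$ to $V_j$ whenever $\hat W_j(t)^{-1}\not\preceq V_j$.
2. Let $s_0$ be the start of the current cell. If $j\notin\mathcal F$ and $\hat W_j(t)^{-1}\not\preceq4\hat W_j(s_0)^{-1}$, add $j$ to $\mathcal F$ and post $A_j$. Post $\hat W_j(t)$ for every $j\in\mathcal F$.

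*Global update.*

3. Use Lemma 5.2 to obtain a public approximation $\tilde E(t)$ of $E(t)=\sum_jA_jV_j^{-1}A_j^\top$. Set
$$G_t=\frac1{4\Gamma}\Big(\tilde E(t)+\sum_{j\in\mathcal F}A_j\hat W_j(t)A_j^\top\Big).$$
4. Run $\tilde O(1)$ steps of (2). Apply $\hat H_t^{-1}=G_t^{-1/2}(X^\top X)^{-1}G_t^{-1/2}$ with Lemma 4.1.
5. Round the result to a fine, randomly shifted grid to obtain $\hat y_{t+1}$.

## 5 Theoretical Analysis

Self-concordance alone allows the weights to change exponentially during a window. Along the central path they change only polynomially, and all blocks share one budget. Define
$$D_j(s,t)=\langle x_j(s)-x_j(t),\,u_j(s)-u_j(t)\rangle\ge0.$$

**Lemma 5.1 (Drift).** Suppose that $|s-t|\le3\sqrt\nu$. Then:

1. $\sum_j\|\dot x_j(t)\|_{x_j(t)}^2\le\alpha^2$.
2. $\sum_jD_j(s,t)\le(s-t)^2$.
3. $W_j(s)^{-1}\preceq9k^2(2+D_j(s,t))^2\,W_j(t)^{-1}$ for every $j$.

The envelope only decreases. For this reason, $\tilde O(d)$ blocks represent it throughout a window of any length.

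**Lemma 5.2 (Sampling the envelope).** Suppose that, during a window:

- The matrices $E_j(t)=A_jV_j(t)^{-1}A_j^\top$ are fixed in advance and nonincreasing in $t$.
- The norms of $A_j$, $V_j(t)^{-1}$, $E(t)$ and $E(t)^{-1}$ are at most $\bar\kappa=2r\kappa^3$.

Then, with probability $1-\delta/(3T)$, an online protocol makes public matrices $\tilde E(t)$ with $\frac12E(t)\preceq\tilde E(t)\preceq2\Gamma E(t)$. It uses $\tilde O(d^2+r(d+m))$ bits in the window.

The key lemma combines these two facts.

**Lemma 5.3 (Quality of the reference).** Suppose that:

- The vectors $\hat y_t$ in a window are accurate and fixed in advance.
- The protocol of Lemma 5.2 succeeds.

Then throughout the window,
$$|\mathcal F|\le d,\qquad G_t\preceq\hat H_t,\qquad \|\hat W(t)^{1/2}A^\top G_t^{-1/2}\|_*=O(\Gamma d\Lambda^2).$$

The reference therefore costs $\tilde O(d^2)$ per window, and the solves cost $\tilde O(md\Lambda^2)$ per iteration. Our choice of $\Lambda$ balances $d^{3/2}/\sqrt\Lambda$ against $md\Lambda^2$.

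## 6 Compared to Standard Methods

Both theorems below hold for all sufficiently large $d$. The hard instances are linear programs with the logarithmic barrier, $\kappa=n^{O(1)}$ and $T=\Theta(\sqrt n)$.

**Theorem 6.1 (Cost of the normal matrix).** Suppose that:

- $n\ge8d$ and $1\le K\le d^4$.
- With probability $2/3$, a protocol makes public matrices $\tilde H_t$ with $H(t)\preceq\tilde H_t\preceq KH(t)$ for all $t=0,\dots,T$.

Then it sends $\Omega(Td^{3/2}K^{-1/8})$ bits in the worst case.

**Model 1: an accurate normal matrix.** The server keeps a constant-factor approximation of $H(t)$, by sampling, sketching or lazy updates. By Theorem 6.1, this costs $\Omega(d^{3/2})$ per iteration under any encoding.

**Model 2: a crude preconditioner.** The server keeps a $K$-approximation and runs $\sqrt K$ Chebyshev steps, each costing $md$ words. By the weighted AM–GM inequality, an iteration costs at least a constant times
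$$d^{3/2}K^{-1/8}+md\sqrt K\ \ge\ m^{1/5}d^{7/5}.$$
So no preconditioner in this model improves on the leading term of Theorem 1.1.

**Model 3: arbitrary protocols.** Only the iterates are required.

**Theorem 6.2 (Cost of the iterates).** Suppose that:

- $8d\le n\le d^2$ and $2\le m\le\sqrt n$.
- A protocol follows the path with probability $2/3$ and accuracy $\eta=n^{-C'}$, for a sufficiently large constant $C'$.

Then it sends $\Omega(Tmd)$ bits in the worst case.

## 7 Conclusion and Discussion

The rate $d^{3/2}$ is needed to know the normal matrix. With few clients and many data points, the central path itself is polynomially cheaper.

Our protocol has three limitations. Its cost is amortized. It uses polynomially many short rounds per iteration. It posts $\tilde O(d)$ data columns per window, so it gives no privacy guarantee. We have also not determined the optimal rate for $m\ll\sqrt d$, where our lower bound for arbitrary protocols is only $\Omega(md)$.

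## Appendix

**Roadmap.**

- Appendix A lists the probability tools.
- Appendix B analyzes the solver.
- Appendix C analyzes the reference.
- Appendix D proves the main result.
- Appendix E proves the drift lemma.
- Appendix F proves the lower bounds.

## A Probability Tools

**Lemma A.1 (Matrix Chernoff [Tro12]).** Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$.

- If $\mathbb EY=I$, then $\Pr[\lambda_{\min}(Y)\le2/3]\le de^{-1/(18\rho)}$.
- If $\rho=1$ and $a\ge2e\|\mathbb EY\|$, then $\Pr[\|Y\|\ge a]\le d2^{-a}$.

**Lemma A.2 ([CNW16]).** Let $\|Y\|\le1$ and $\epsilon\in(0,1)$. Let $R$ have $b_0$ rows and independent uniform entries $\pm1/\sqrt{b_0}$. If $b_0\ge C\epsilon^{-2}(1+\|Y\|_F^2+\log(1/\delta))$, then $\|YR^\top RY^\top-YY^\top\|\le\epsilon$ with probability $1-\delta$.

**Lemma A.3 (Consequence of Hanson–Wright [RV13]).** Let $a$ be uniform in $\{\pm1/\sqrt{d'}\}^{d'}$, and let $\Pi$ be an orthogonal projection of rank at least $d'/2$. Then $\Pr[\|\Pi a\|^2\le1/4]\le2e^{-\Omega(d')}$.

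## B Sketching at Every Level

*Proof of Lemma 4.1.* Note that $B\ge d$. Let $L=\lceil\log_2B\rceil$, $\epsilon_0=1/(10L)$ and $\gamma=(1+\epsilon_0)/(1-\epsilon_0)$, so that $\gamma^{2L}\le2$. Vectors in $\mathbb R^n$ are stored across the clients in the same way as the rows of $X$.

**Part 1: the chain.** For $0\le\ell\le L$, define
$$Q_\ell=4^\ell I+XX^\top,\qquad \tilde Q_\ell=4^\ell I+XR_\ell^\top R_\ell X^\top.$$
Here $R_\ell$ is a shared random sign matrix with $b_\ell=O(L^2(B2^{-\ell}+\log(2L/\delta)))$ rows. If $\sigma_i$ are the singular values of $X$, then
$$\|Q_\ell^{-1/2}X\|_F^2=\sum_i\frac{\sigma_i^2}{4^\ell+\sigma_i^2}\le\frac B{2^{\ell+1}}.$$
By Lemma A.2, with probability $1-\delta$ we have $(1-\epsilon_0)Q_\ell\preceq\tilde Q_\ell\preceq(1+\epsilon_0)Q_\ell$ for all $\ell$. Consequently,
$$\gamma^{-1}\tilde Q_\ell\preceq\tilde Q_{\ell+1}\preceq4\gamma\tilde Q_\ell.\tag{4}$$
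A product $\tilde Q_\ell f$ costs $mb_\ell$ numbers, since each client posts its share of $R_\ell X^\top f$.

**Part 2: the recursion.** We construct symmetric operators $Z_\ell$ with
$$\chi_\ell^{-1}\tilde Q_\ell^{-1}\preceq Z_\ell\preceq\tilde Q_\ell^{-1}.$$
Since $\|X\|\le2^L$, we may take $Z_L=(3\cdot4^L)^{-1}I$ and $\chi_L=3$.

Given $Z_{\ell+1}$, put $Y=Z_{\ell+1}/\gamma$ and $\beta=1/(4\gamma^2\chi_{\ell+1})$. By (4), the spectrum of $Y\tilde Q_\ell$ lies in $[\beta,1]$. Define
$$Z_\ell=\frac4{(1+\beta)^2}\big((1+\beta)Y-Y\tilde Q_\ell Y\big).$$
The map $s\mapsto4s(1+\beta-s)/(1+\beta)^2$ sends $[\beta,1]$ into $[4\beta/(1+\beta)^2,1]$. So we may take
$$\chi_\ell=\frac{(1+\beta)^2}{4\beta}\le\gamma^2\chi_{\ell+1}+1,$$
which gives $\chi_0\le2(L+3)$.

Applying $Z_\ell$ takes two applications of $Z_{\ell+1}$ and one of $\tilde Q_\ell$. Hence applying $Z_0$ costs $m\sum_\ell2^\ell b_\ell=O(mBL^2(L+\log(1/\delta)))$ numbers.

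**Part 3: the solve.** The iteration $f\leftarrow f+\frac12Z_0(h-Q_0f)$ converges to $Q_0^{-1}h$. It contracts the error in the $Q_0$-norm by a factor $1-1/(4\chi_0)$. A product with $Q_0$ or $X^\top$ costs $md\le mB$ numbers. Finally,
$$(I+X^\top X)^{-1}=I-X^\top Q_0^{-1}X,\qquad (X^\top X)^{-1}=\sum_{i\ge1}(I+X^\top X)^{-i}.$$
The series has ratio at most $1/2$, because $X^\top X\succeq I$. So polylogarithmically many applications of $Z_0$ give error $\epsilon\|g\|/2$.

**Part 4: rounding.** Normalize $\|g\|=1$, and round every posted number to within $\zeta$. All operators above have norm at most some $\Theta=(nB/\delta)^{O(1)}$. For a suitable such $\Theta$, the worst absolute error $e_\ell$ in applying $Z_\ell$ satisfies $e_\ell\le\Theta(e_{\ell+1}+\zeta)$, and $e_L=0$. All intermediate vectors have norm $\Theta^{O(L)}$. The outer iterations are contractions, so they amplify errors by a further factor of only $\Theta^{O(1)}$. Thus $O(L\log\Theta+\log(1/\epsilon))$ bits per number suffice. ∎

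## C Bounding the Error of the Reference

### C.1 Proof of Lemma 5.2

**The protocol.** At the start of the window, draw independent uniform $\xi_j\in(0,1)$. At time $t$, write $E_j=E_j(t)$ and $S_\mu=E(t)+\mu I$. For $\mu=\bar\kappa,\bar\kappa/2,\dots$, we build public matrices with
$$\tfrac12S_\mu\preceq\tilde S_\mu\preceq\Gamma S_\mu.\tag{5}$$
We start from $\tilde S_{\bar\kappa}=\bar\kappa I$. At the first $\mu\le1/\bar\kappa$, we output $\tilde E(t)=\tilde S_\mu$. At that point $E(t)\preceq S_\mu\preceq2E(t)$, so (5) gives the claimed approximation.

Given $\tilde S_{2\mu}$, the owner of block $j$ computes
$$\hat\sigma_j=2\Gamma\operatorname{tr}(\tilde S_{2\mu}^{-1}E_j)+1/N.$$
The block is *selected* if $\xi_j\le4\Gamma\hat\sigma_j$, and its weight is then $w_j=1/\max\{\xi_j,\min(1,\hat\sigma_j)\}$. The owner posts $j$ and $w_jV_j^{-1}$. It also posts $A_j$ the first time the block is selected in the window. We set
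$$\tilde S_\mu=\mu I+\sum_{j\text{ selected}}w_jE_j.$$

**Correctness.** Let $\sigma_j=\operatorname{tr}(S_\mu^{-1}E_j)+1/N$ and $p_j=\min(1,4\Gamma\sigma_j)$. These numbers are not random. If (5) holds for $2\mu$, then $\sigma_j\le\hat\sigma_j\le4\Gamma\sigma_j$, and therefore
$$\mu I+\sum_j\frac{\mathbf 1[\xi_j\le p_j]}{p_j}E_j\ \preceq\ \tilde S_\mu\ \preceq\ \mu I+\sum_j\frac{E_j}{\max\{\xi_j,\min(1,\sigma_j)\}}.$$
The two outer expressions are sums of independent matrices. Conjugate them by $S_\mu^{-1/2}$.

- The left sum has mean $I$. Its random terms have norm at most $1/(4\Gamma)$, and its deterministic terms can be split into pieces that small.
- The right sum has mean at most $(1+\ln N)I$, and its terms have norm at most $1$.

By Lemma A.1 and a union bound over $t$ and $\mu$, the left sums are all at least $\frac23I$ and the right sums are all at most $\frac\Gamma2I$. Rounding the posted numbers to words changes $\tilde S_\mu$ by at most $\mu/6$ in norm. So (5) follows by induction.

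**Cost.** Let $\lambda_j(t)=\operatorname{tr}(E(t)^{-1}E_j(t))$. Any block that is ever selected satisfies
$$\xi_j\le16\Gamma^2\big(\max_t\lambda_j(t)+1/N\big).$$
By monotonicity,
$$\lambda_j(t+1)-\lambda_j(t)\le\operatorname{tr}\big((E(t+1)^{-1}-E(t)^{-1})E_j(t+1)\big).$$
The right side is nonnegative, and its sum over $j$ is
$$\operatorname{tr}\big(I-E(t)^{-1}E(t+1)\big)\le\ln\det E(t)-\ln\det E(t+1).$$
Hence $\sum_j\max_t\lambda_j(t)\le d+2d\ln\bar\kappa$. By the scalar Chernoff bound, only $\tilde O(d)$ blocks are ever selected. Each costs $O(d)$ words once and $\tilde O(1)$ words per iteration. Marking the ends of messages costs $\tilde O(m)$ bits per iteration. For large $C$, the total failure probability is at most $\delta/(3T)$. ∎

### C.2 Proof of Lemma 5.3

**The envelope.** By construction,
$$(2\kappa)^{-1}I\preceq\hat W_j(t)^{-1}\preceq V_j(t)\preceq2r\kappa I.$$
Also $AA^\top\succeq\kappa^{-2}I$. So $\bar\kappa^{-1}I\preceq E(t)\preceq\hat H_t\preceq\bar\kappa I$, and the hypotheses of Lemma 5.2 hold.

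Every addition to $V_j$ at least doubles its determinant. Therefore $V_j(t)$ is a sum of $O(\log(r\kappa))=O(\Gamma)$ matrices $\hat W_j(s)^{-1}$, with $s\le t$ in the window.

**Fast blocks.** If $j\in\mathcal F$, then $W_j(s)^{-1}\not\preceq3W_j(s_0)^{-1}$ for some $s$ in a cell starting at $s_0$. By Fact 3.2(1), the curve $x_j$ has local length at least $1/2$ on $[s_0,s]$. By Cauchy–Schwarz,
$$\int_{s_0}^s\|\dot x_j\|_{x_j}^2\ge\frac1{4\omega}.$$
Lemma 5.1(1) and (3) now give $|\mathcal F|\le4\omega\alpha^2r\le d$.

**The reference.** Let $G^\circ=E(t)+\sum_{j\in\mathcal F}A_j\hat W_j(t)A_j^\top$. Lemma 5.2 gives $G^\circ/(8\Gamma)\preceq G_t\preceq\frac34\hat H_t$. After the fast blocks are rounded to words, we still have
$$G^\circ/(10\Gamma)\preceq G_t\preceq\hat H_t.\tag{6}$$

**The nuclear norm.** Let $\Delta_j=\sum_{s_0}D_j(s_0,t)$, summed over the cell starts $s_0\le t$ in the window. By Lemma 5.1(2) and (3),
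$$\sum_j\Delta_j\le\Lambda r^2\le4d\Lambda^2.\tag{7}$$
Let $j\notin\mathcal F$. By Lemma 5.1(3), every summand of $V_j(t)$ satisfies
$$\hat W_j(s)^{-1}\preceq4\hat W_j(s_0)^{-1}\preceq50k^2(2+\Delta_j)^2\,\hat W_j(t)^{-1},$$
where $s_0$ starts the cell of $s$. Summing and inverting gives
$$A_j\hat W_j(t)A_j^\top\preceq O(\Gamma)(2+\Delta_j)^2E_j(t).\tag{8}$$

Split the rows of $X=\hat W(t)^{1/2}A^\top G_t^{-1/2}$ into two groups.

- The first group consists of the blocks with $j\in\mathcal F$ or $\Delta_j\le1$. By (6) and (8), these rows together have operator norm $O(\Gamma)$. Their nuclear norm is therefore $O(\Gamma d)$.
- Every other block has rank at most $k$. Since $E_j(t)\preceq G^\circ$, it has operator norm $O(\Gamma\Delta_j)$.

The triangle inequality and (7) give $\|X\|_*=O(\Gamma d\Lambda^2)$. ∎

## D Main Result

**Theorem D.1 (Formal main result).** Suppose that:

- Problem (1) satisfies the assumptions of Sections 3.2 and 3.3.
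- An accurate $\hat y_0$ is shared.

Then, with probability $1-\delta$, Algorithm 1 follows the path and sends
$$\tilde O\Big(d^2+T\big(m^{1/5}d^{7/5}+md+d^2/\sqrt n\big)\Big)$$
bits. The first term is absorbed once $T\ge\sqrt n$.

*Proof.* **One iteration.** Assume that $\hat y_t$ is accurate, and write $\hat W=\hat W(t)$. Since $\hat u=\nabla\phi(\hat x)$, we have $\|\hat u\|_{\hat W}\le\sqrt\nu$.

The starting point of (2) satisfies $A^\top z-\theta_{t+1}c=e^{\alpha/\sqrt\nu}\hat u$. This vector is within $2\alpha$ of $\hat u$ in the $\hat W$-norm. Since $\|\dot u\|_W=\|\dot x\|_x\le\alpha$, we also have $\|u(t+1)-\hat u\|_{\hat W}\le3\alpha$. So the starting point lies in the ball
$$\|z-y(t+1)\|_{\hat H_t}\le5\alpha.$$

On this ball, $A^\top z-\theta_{t+1}c$ is within $8\alpha$ of $\hat u$. By Fact 3.2, $\nabla^2F(z)$ is within a factor $1.02$ of $\hat H_t$. An exact step of (2) therefore multiplies the error by at most $0.02$.

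Let $B=O(\Gamma d\Lambda^2)$ be the bound of Lemma 5.3. Lemma 4.1 with $\epsilon=1/(10B^2)$ computes the step with relative error $1/10$ in the $\hat H_t$-norm. So each computed step multiplies the error by at most $1/4$, up to the additive error from rounding the gradient. The clients' gradient terms have norm $\kappa^{O(1)}$. Thus Euclidean accuracy $\zeta'$ needs $O(\log(\kappa/\zeta'))$ steps, with $O(\log(n\kappa/\zeta'))$ bits per gradient entry.

**Independence.** Let $\zeta=\eta/(\sqrt d\,\kappa^{3/2})$ and $\zeta'=\delta\zeta/(6dT)$. Step 5 uses a grid of spacing $\zeta$, with a fresh uniform shift in each iteration.

Let $y_t^*$ be the rounding of the exact point $y(t)$, and let $y_0^*=\hat y_0$. These vectors are accurate. With probability $1-\delta/3$, no coordinate of any $y(t)$ is within $\zeta'$ of a rounding boundary. Then every point within $\zeta'$ of $y(t)$ rounds to $y_t^*$.

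Fix such shifts. The sequence $y_t^*$ does not depend on the samples or the sketches, so Lemmas 5.2 and 5.3 apply to it. They hold in all windows with probability $1-\delta/3$. With fresh sketches, all solves succeed except with probability $\delta/3$. By induction, $\hat y_t=y_t^*$ for every $t$.

**Cost.** There are at most $1+T/\sqrt{d\Lambda}$ windows, and each costs $\tilde O(d^2)$ for posted columns. All other messages cost $\tilde O(md\Lambda^2)$ per iteration. By the choice of $\Lambda$,
$$d^{3/2}/\sqrt\Lambda\le m^{1/5}d^{7/5}+d^2/\sqrt\nu,\qquad md\Lambda^2\le4md+4m^{1/5}d^{7/5}.\qquad∎$$

## E Central Path

*Proof of Lemma 5.1.* **Part 1.** Let a prime denote the derivative with respect to $\ln\theta$. The path equations give
$$Ax'=0,\qquad x'=Wu',\qquad u'=A^\top y'-\theta c=u+A^\top(y'-y).$$
Hence $\|x'\|_x^2=\langle x',u'\rangle=\langle x',u\rangle\le\sqrt\nu\,\|x'\|_x$. The claim follows from $\dot x=\alpha x'/\sqrt\nu$.

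**Part 2.** The same equations give $-\theta c^\top x'=\|x'\|_x^2\le\nu$. For $s<t$, integration yields
$$c^\top(x(s)-x(t))\le\nu(1/\theta_s-1/\theta_t).$$
Since $A(x(s)-x(t))=0$,
$$\sum_jD_j(s,t)=(\theta_t-\theta_s)\,c^\top(x(s)-x(t))\le4\nu\sinh^2\frac{\alpha(t-s)}{2\sqrt\nu}\le(t-s)^2.$$

**Part 3.** Write $x=x_j(s)$, $z=x_j(t)$ and $\varrho=\|z-x\|_x$. We may assume $\varrho>0$. Fact 3.2(2) gives $\varrho\le1+D_j(s,t)$.

Let $\|v\|_z=1$. By Fact 3.2(1), the points $z\pm v$ and $x-(z-x)/\varrho$ lie in $K_j$. Their convex combinations with weights $1/(1+\varrho)$ and $\varrho/(1+\varrho)$ are the points $x\pm v/(1+\varrho)$. Fact 3.2(3) applies to one of these two points, so
$$\|v\|_x\le3k(1+\varrho)\le3k(2+D_j(s,t)).\qquad∎$$

## F Lower Bounds

### F.1 A path along a parabola

We describe instances in the form $\min\{f^\top w: s_j(w)\ge0\}$, with affine slacks $s=c-A^\top w$. This is the dual of (1) with $K_j=[0,\infty)$, $\phi_j=-\ln$ and $b=-f$. If $w$ minimizes $\theta f^\top w-\sum_j\ln s_j(w)$, then
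$$y=\theta w,\qquad H=\theta^{-2}\sum_j\nabla s_j\nabla s_j^\top/s_j^2.$$
We take $\theta_0=1$ and the least $T$ with $\theta_T\ge4$.

Both constructions steer the path with a repeated constraint, as in [DNT08]. They have two variables $p,q$, the objective $Mq/8$, and $M$ copies of the constraint $p\ge0$. For $j=1,\dots,J$, let $p_j=1+j/J$ and
$$\ell_j=q-2p_jp+p_j^2=(q-p^2)+(p-p_j)^2.$$
Each construction has two constraints of the form "$\ell_j$ plus a term free of $p,q$ is nonnegative". On the path these two constraints have a common slack $\tilde\ell_j$. No other constraint involves $p$ or $q$.

We choose $M$ to make the total number of constraints $n$, and in both cases $M\ge n/2$. The sublevel sets are bounded, so the path exists. Stationarity in $q$ and $p$ gives
$$\sum_j\frac1{\tilde\ell_j}=\frac{\theta M}{16}\in\Big[\frac n{32},n\Big],\qquad \frac Mp=4\sum_j\frac{p_j}{\tilde\ell_j}.\tag{9}$$
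Thus $2/\theta\le p\le4/\theta$. By continuity, for each $j$ there is a time at which $p=p_j$. Let $t_j$ be the nearest integer time.

In both constructions, all slacks on the path and all singular values of $A$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Hence $\kappa=n^{O(1)}$. Below, $c_0>0$ is a small constant.

### F.2 Proof of Theorem 6.1

Let $J=\lfloor c_0\sqrt{dn}\,K^{-1/8}\rfloor$ and $d'=d-2$. Add variables $v\in\mathbb R^{d'}$ and the constraints
$$\ell_j\pm a_j^\top v\ge0,\qquad |v_i|\le d^2,$$
where the $a_j$ are independent and uniform in $\{\pm1/\sqrt{d'}\}^{d'}$. By symmetry, $v=0$ on the path. So $\tilde\ell_j=\ell_j$, and neither $y(0)$ nor the times $t_j$ depend on the $a_j$.

**The path comes close to each pair of constraints.** Consider the time when $p=p_j$, and put $h=\ell_j$. Then $\ell_i=h+(i-j)^2/J^2$, and (9) gives
$$n/32\le1/h+\pi J/\sqrt h.$$
Hence $h=O(1/n+J^2/n^2)$. Since $K\le d^4$, this implies
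$$hJ^2=O(c_0^2d^2/\sqrt K).\tag{10}$$

**The normal matrix reveals $a_j$.** At this time, the $v$-block of $\theta^2H$ is
$$H_v=2\sum_ia_ia_i^\top/\ell_i^2+2d^{-4}I.$$
Consider the subspace orthogonal to all $a_i$ with $|i-j|\le d/8$. It has dimension at least $0.7d$, and the trace of $H_v$ on it is $O(J^4/d^3)$. So $H_v$ has at least $d/2$ eigenvalues of size $O(J^4/d^4)$. By (10), this size is $O(c_0^4/(Kh^2))$.

Let $\tilde H_v$ be the $v$-block of $\theta^2\tilde H_{t_j}$. If the protocol succeeds, then $\frac12H_v\preceq\tilde H_v\preceq2KH_v$. Let $\Pi_j$ project onto its $\lceil d/2\rceil$ lowest eigenvectors, whose eigenvalues are $O(c_0^4/h^2)$.

Since $\tilde H_v\succeq a_ja_j^\top/h^2$, we have $a_j^\top\tilde H_v^{-1}a_j\le h^2$. Therefore
$$\|\Pi_ja_j\|^2=O(c_0^4)\le1/4.$$

**Counting.** Fix the coins so that the protocol succeeds on $2/3$ of the inputs. A transcript determines all the $\Pi_j$. By Lemma A.3, it is correct for at most a fraction $e^{-\Omega(dJ)}$ of the inputs. So there are $e^{\Omega(dJ)}$ transcripts, and the cost is $\Omega(dJ)=\Omega(Td^{3/2}K^{-1/8})$. ∎

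### F.3 Proof of Theorem 6.2

Let $J=\lfloor c_0\sqrt n\rfloor$, $d'=d-2-J\ge d/2$ and $\epsilon=\eta^{1/4}$. Add variables $z\in[-1,1]^J$ and $v\in[-1,1]^{d'}$, and two copies of each constraint $\tilde\ell_j=\ell_j-\epsilon z_j\ge0$. Client $i$ also holds the constraints
$$|\rho_{ij}|\le1,\qquad \rho_{ij}=\epsilon(z_j+a_{ij}^\top v),\qquad j=1,\dots,J,$$
with independent uniform $a_{ij}\in\{\pm1\}^{d'}$. Let $\Sigma_j=\sum_ia_{ij}$. The notation $O^*$ hides fixed powers of $n$.

**The iterates determine the sums.** Let $\psi(s)=2s/(1-s^2)$, applied coordinatewise. Stationarity in $z_j$ and $v$ reads
$$\psi(z_j)+\frac{2\epsilon}{\tilde\ell_j}+\epsilon\sum_i\psi(\rho_{ij})=0,\qquad \psi(v)+\epsilon\sum_{i,j}\psi(\rho_{ij})a_{ij}=0.$$
The box constraints give $\rho_{ij}=O^*(\epsilon)$, so $v=O^*(\epsilon^2)$. Substituting this back and using (9), we get
$$z_j=-\epsilon/\tilde\ell_j+O^*(\epsilon^2),\qquad v=-\epsilon^2\sum_jz_j\Sigma_j+O^*(\epsilon^4).\tag{11}$$

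When $p=p_j$, we have $\tilde\ell_l\ge(l-j)^2/(2J^2)$ for $l\ne j$. So $\sum_{l\ne j}1/\tilde\ell_l\le7c_0^2n$. Slacks change by a factor of at most $1.01$ in one step. Hence (9) and (11) give
$$|z_j(t_j)|-\sum_{l\ne j}|z_l(t_j)|\ge\epsilon.\tag{12}$$

Suppose that two inputs, with sums $\Sigma_l$ and $\Sigma_l'$, share a valid output. Because of the box constraints, their values of $z$ and $v$ agree within $O(\eta)$ at every integer time. By (11),
$$\sum_lz_l(t)(\Sigma_l-\Sigma_l')=O^*(\epsilon^2).$$
Choose $j$ to maximize $\|\Sigma_j-\Sigma_j'\|$, and take $t=t_j$. By (12), this maximum is $O^*(\epsilon)<1$. The sums are integer vectors, so they are equal.

**Computing the sums is expensive.** Take $\hat y_0$ to be $y(0)$ rounded to $O(d\log n)$ bits in total. Fix the coins and one value of $\hat y_0$ so that the protocol finds the sums on a fraction $\varsigma\ge n^{-O(d)}$ of all inputs.

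Suppose that it sends at most $S$ bits. The inputs that produce a given transcript form a product $\mathcal R_1\times\dots\times\mathcal R_m$. Some such product has measure at least $\varsigma2^{-S-2}$ and success density at least $\varsigma/2$.

The announced sums and the inputs of $m-1$ clients determine the only successful input of the remaining client. Thus $|\mathcal R_i|\le2/\varsigma$ for every $i$, and
$$\varsigma2^{-S-2}\le\big(2^{1-d'J}/\varsigma\big)^m.$$
Therefore $S\ge md'J-O(md\log n)=\Omega(Tmd)$. ∎
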